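# Branching Replay: Saved States Match a Known Environment for Assessing Changes to AI Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization about to change a deployed agent holds a log of the current system and a list Γ of candidates (gate thresholds, retry rules, new models), and it can rerun the agent from saved states. We determine how many reruns the list needs, for every finite family of history-dependent, possibly randomized changes and every finite environment. One convex program gives a lower bound that holds even for an *oracle* that knows the dynamics and may sample the loss of any complete episode. Our procedure, *branching replay*, knows nothing about the dynamics. At confidence $1-\alpha$, it assesses all changes to within a constant multiple of the oracle's tolerance, using $O(1+\log|\Gamma|/\log(1/\alpha))$ times its evidence. No factor depends on the horizon or on the number of states or actions, and the logarithm is necessary. As consequences, saved states reduce the cost of tolerance $\varepsilon$ by a factor of at most order $1/\varepsilon$, and restoring only logged states can forfeit that saving. Assessing every threshold of a retry gate can take order $T^r/\varepsilon^2$ reruns for $T$ steps and $r$ refusals, while noise on the scores removes the dependence on $T$.

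## 1 Introduction

A team that runs a coding agent rarely considers one change at a time. It may weigh fifty thresholds for the gate that refuses risky tool calls, several retry limits, and a few new models. We call this team the *deployer*. Its log shows only the current system, so the rest of its evidence comes from *reruns*: it restores a saved sandbox state (a *snapshot*) and lets the episode continue differently. One rerun can inform many candidates. But the candidates part ways at states that no log contains, and the deployer does not know how often those states occur. How many reruns does the whole list require, and where should they start?

**Current Gaps.** Zhao et al. (2026) formulate this kind of evidence design. They bound the reruns for one change whose unresolved episodes fall into given strata, and they find the logged snapshots that identify a family of threshold gates. They do not bound the reruns for a family, and their seed-based replay settled none of 99 episodes for a model release. Trajectory trees (Kearns et al., 1999; Jia et al., 2023) serve a family by executing every branch, however little it matters. Instance-dependent bounds for several policies (Dann et al., 2023; Chen et al., 2025) assume tabular Markov dynamics, whereas an agent's context almost never repeats.

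Branching replay grows a random tree of reruns from each logged episode. The expected number of runs through a history is set by a norm of the candidates' action probabilities along it. By the triangle inequality, this target can always be met by starting new runs, without discarding any. Each new run adds a bounded amount of dependence, so the error is controlled by the number of reruns and not by the number of steps.

This paper contributes the following.

- **Problem Formulation (Section 2):** We define the *rerun requirement* $R$, a convex program determined by the episode laws, the log size, and the tolerances.
- **Theoretical Results (Section 3):** We prove that $R$ bounds the cost of an oracle from below (Theorem 1) and that branching replay attains it (Theorem 2). The remaining factor $\log|\Gamma|$ is an unavoidable cost of not knowing the dynamics (Proposition 4).
- **Applications (Section 4):** We evaluate $R$ for large logs, model releases, and retry thresholds, and we find the most that snapshots can save.

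## 2 Problem Formulation

### 2.1 Episodes, Rules, and Changes

Histories form a finite rooted tree in which chance nodes and decision nodes alternate. The root $\varnothing$ is a chance node. At a chance node the environment draws an observation, which may include hidden state. At a decision node $h$, a *rule* chooses an action $a$, and the child $ha$ is a chance node or a leaf. At a leaf $\omega$ (an *episode*), the environment draws a loss $Y\in[0,1]$ from an unknown law with mean $f(\omega)$. Every law may depend on the whole history.

The current rule is $\pi_0$, and the changes are rules $\pi_\kappa$ for $\kappa$ in a finite set $\Gamma$. For a node $v$, let $e(v)$ be the product of the observation probabilities along its path. We call $e$ the *dynamics*. Let $w_\kappa(v)$ be the product of the action probabilities of $\pi_\kappa$ along the same path. Observations leave $w_\kappa$ unchanged, and

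$$\textstyle\sum_a w_\kappa(ha)=w_\kappa(h).\tag{1}$$

Rule $\kappa$ reaches $v$ with probability $P_\kappa(v)=e(v)w_\kappa(v)$. Its *risk* is $q_\kappa=\sum_\omega P_\kappa(\omega)f(\omega)$. All rules share the dynamics and the loss laws; these are the invariance and no-anticipation assumptions of Zhao et al. (2026). We use two further assumptions.

**(P) Computable rules.** The action probabilities of every rule can be evaluated at any visited decision. For a gate, the actions are *pass* and *block*, and the agent is an opaque part of the environment. For a model release, the actions are tokens.

**(T) Exact restoration.** A run restored at a node continues with the environment's law from that node, using fresh randomness.

### 2.2 Logs, Reruns, and the Oracle

The *log* holds $n\ge0$ independent episodes of $\pi_0$ with their losses. A *rerun* starts at the root or at a decision node visited by the log or an earlier rerun. It takes any actions, reaches a leaf, and reveals one loss. A *procedure* chooses reruns adaptively and reports an interval for each $q_\kappa$.

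An *oracle* receives the same log, knows $e$, and adaptively *queries* leaves of its choice, receiving one fresh loss per query. It can simulate any procedure with one query per rerun.

Either is *valid* at level $\alpha$ if, under all loss laws, each interval covers its risk with probability at least $1-\alpha$. Fix tolerances $\varepsilon=(\varepsilon_\kappa)$, all positive. Either is *$\varepsilon$-accurate* at given loss laws if, for each $\kappa$, one of two events has probability at least $1/2$: the upper end is at most $q_\kappa+\varepsilon_\kappa$, or the lower end is at least $q_\kappa-\varepsilon_\kappa$. This weak notion includes approving or declining a change whose risk lies at distance $\varepsilon_\kappa$ from a harm ceiling.

### 2.3 The Rerun Requirement

For real $n\ge0$, define

$$R(n,\varepsilon)=\min\Bigl\{\sum_\omega\mu(\omega):\ \mu\ge0,\ \ \sum_\omega\frac{P_\kappa(\omega)^2}{nP_0(\omega)+\mu(\omega)+P_\kappa(\omega)/\varepsilon_\kappa}\le\varepsilon_\kappa^2\ \text{ for all }\kappa\in\Gamma\Bigr\},\tag{2}$$

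with $0/0=0$. The first two terms of the denominator count logged and new observations. The third lets a change leave probability of order $\varepsilon_\kappa$ unobserved.

Dividing the constraint by $\varepsilon_\kappa^2$ shows that $R$ is nonincreasing in $n$ and in each $\varepsilon_\kappa$. Substitution into (2) also gives

$$R(n,\varepsilon)\le\sum_\omega\max_\kappa\frac{P_\kappa(\omega)}{\varepsilon_\kappa^2},\qquad R\bigl(n/c,\sqrt c\,\varepsilon\bigr)\le\frac{R(n,\varepsilon)}{c}\quad(c\ge1).\tag{3}$$

## 3 Evidence Design for a Family of Changes

Branching replay takes the log, the tolerances, an integer budget $k\ge1$, and a confidence parameter $L>0$. Put

$$N=n+k,\qquad \eta_\kappa=\frac{L}{N\varepsilon_\kappa},\qquad \beta=\frac Lk,\qquad H(x)=\frac{x^2}{1+x}.$$

1. *Extend* the log by $k$ fresh episodes of $\pi_0$, counted as reruns. Set $W_\kappa=1$ for all $\kappa$. Perform steps 2 to 4 on each of the $N$ episodes in turn.

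2. *Design.* Let $\nu_\kappa=W_\kappa/\sum_jW_j$. At a node $v$, define $s(v)$ and $\Phi(v)\ge0$ by
$$\sum_\kappa\nu_\kappa H\Bigl(\frac{\eta_\kappa w_\kappa(v)}{s(v)}\Bigr)=\beta,\qquad \Phi(v)\bigl(\Phi(v)+w_0(v)\bigr)=s(v)^2,\tag{4}$$
with $s(v)=0$ if $w_\kappa(v)=0$ for all $\kappa\in\Gamma$. Put $m=w_0+\Phi$ and $\Delta(h)=\sum_a\Phi(ha)-\Phi(h)$. Lemma B.2 shows that $\Delta\ge0$.

3. *Branch.* Follow the logged episode, and start $\mathrm{Poisson}(\Phi(\varnothing))$ reruns at the root. Whenever a run, logged or not, arrives at a decision node $h$, it starts $\mathrm{Poisson}(\Delta(h)/m(h))$ reruns there. Reruns started at $h$ do not count as arrivals at $h$. Every rerun at $h$, old or new, independently takes action $a$ with probability proportional to $\Phi(ha)$.

4. *Reweight.* Summing over all runs in this tree, including the logged one, compute
$$S_\kappa=\sum_{\text{runs}}\frac{w_\kappa(\omega)}{m(\omega)},\qquad Z_\kappa=\sum_{\text{runs}}\frac{w_\kappa(\omega)}{m(\omega)}\,Y.$$
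Multiply $W_\kappa$ by $\eta_\kappa+1/(1+\eta_\kappa S_\kappa)$. This shifts weight toward changes that the tree served poorly.

5. *Report* $[a_\kappa,b_\kappa]$, where $i$ indexes the $N$ trees:
$$a_\kappa=\frac{\varepsilon_\kappa}{L}\sum_i\log(1+\eta_\kappa Z_{\kappa i})-\varepsilon_\kappa,\qquad b_\kappa=1+\varepsilon_\kappa-\frac{\varepsilon_\kappa}{L}\sum_i\log\bigl(1+\eta_\kappa(S_{\kappa i}-Z_{\kappa i})\bigr).$$

The procedure never estimates the dynamics or solves (2). At each visited decision it solves one monotone scalar equation per action.

### 3.1 Lower Limits: What Does an Oracle Need?

**Theorem 1 (Necessity).** *Let $\alpha\le1/8$ and $\ell=\log(1/\alpha)$. Fix any dynamics and any Bernoulli losses with means in $[1/4,3/4]$. Suppose an oracle is valid and is $\varepsilon$-accurate at these losses, where it makes a finite expected number $\mu(\omega)$ of queries to each leaf $\omega$. Then $\mu/\ell$ is feasible for $R(n/\ell,9\varepsilon)$. In particular, its expected number of queries is at least*

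$$\ell\,R(n/\ell,9\varepsilon).$$

The proof is a two-point change of measure (Appendix A.1).

### 3.2 Branching Replay: Can Reruns Match the Oracle?

**Theorem 2 (Achievability).** *Assume (P) and (T), and let $k^*=L\,R(n/L,\varepsilon)$. The following hold for all dynamics and loss laws.*

*(i) For every $k$, all intervals cover their risks with probability at least $1-2|\Gamma|e^{-L}$. The expected number of reruns is at most $k+2\sqrt{k\max\{k,k^*\}}$.*

*(ii) If $k\ge k^*$, the expected number of reruns is at most $3k$, and with probability at least $1-3|\Gamma|e^{-L}$,*

$$q_\kappa\in[a_\kappa,b_\kappa]\quad\text{and}\quad b_\kappa-a_\kappa\le12\,\varepsilon_\kappa\qquad\text{for all }\kappa\in\Gamma.$$

Appendix B gives the proof. Together, the two theorems give our main result.

**Corollary 3 (Snapshots replace knowledge of the dynamics).** *Suppose an oracle as in Theorem 1 uses $n$ logged episodes and at most $k$ expected queries, for an integer $k\ge1$. Let $c=\log(3|\Gamma|/\alpha)/\log(1/\alpha)$. For all loss laws, with probability at least $1-\alpha$, branching replay covers every risk with intervals of width at most*

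- *$108\,\varepsilon_\kappa$, using $\lceil cn\rceil$ logged episodes and at most $3\lceil ck\rceil$ expected reruns; or*
- *$108\sqrt c\,\varepsilon_\kappa$, using $n$ logged episodes and at most $3k$ expected reruns.*

*Proof.* Theorem 1 gives $\ell R(n/\ell,9\varepsilon)\le k$. Apply Theorem 2 with $L=c\ell$ and tolerances $9\varepsilon$. For the second claim use tolerances $9\sqrt c\,\varepsilon$ and (3). ∎

For one change, or whenever $|\Gamma|$ is polynomial in $1/\alpha$, the factor $c$ is bounded by a constant.

**For the deployer.** Too small a budget can widen the intervals but does not invalidate them. Theorem 2 and its proof also hold when each change reads its own loss from a finished run. A gate that merely stops the current agent can therefore be entered as $\pi_0$, with its declared stop value built into its loss.

### 3.3 Unknown Dynamics: Is the Logarithm Needed?

An oracle knows which changes seldom deviate. A procedure has to find this out.

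**Proposition 4 (Cost of unknown dynamics).** *Fix a common tolerance $\varepsilon\in(0,1)$, a level $\alpha<1/8$, and $n=0$. For every $K$ there are $K$ changes and dynamics $e$ with two properties.*

*(i) From $\lceil\log(2/\alpha)/(2\varepsilon^2)\rceil$ queries, an oracle obtains intervals of width $4\varepsilon$ that cover all risks with probability at least $1-\alpha$.*

*(ii) Let a procedure be valid under all dynamics on the same tree. Suppose that under $e$ with zero losses, with probability at least $3/4$, it uses at most $M$ reruns and places every upper end below one. Then $K\varepsilon^M<\max\{16,4M\}$, so $M\ge(1-o(1))\log K/\log(1/\varepsilon)$ as $K\to\infty$.*

Thus the growth of $c$ with $|\Gamma|$ in the first claim of Corollary 3 is optimal, whatever constant replaces 108.

### 3.4 Unknown Budgets: When Can the Deployer Stop?

The deployer need not know $R$, because the interval widths are observed. Below, a bound on cost *on an event* is a bound on the expectation of the number of reruns times that event's indicator.

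**Corollary 5 (Adaptive budgets and decisions).**

*(i) Let all $\varepsilon_\kappa\le1$, $J=\lceil\log_2(|\Gamma|/\min_\kappa\varepsilon_\kappa^2)\rceil$, and $L\ge\log(3|\Gamma|(J+1)/\alpha)$. There is a procedure that takes no budget and has the following guarantee. On an event of probability at least $1-\alpha$, it covers all risks with widths at most $12\varepsilon_\kappa$, at cost $O(L+LR(n/L,\varepsilon))$.*

*(ii) Let $q^\star\in[0,1]$ be a harm ceiling. Suppose the unknown margins $\zeta_\kappa=|q_\kappa-q^\star|$ exceed $2^{-B}$ for a known integer $B\ge1$. On an event of probability at least $1-\alpha$, a procedure correctly approves or declines every change at cost*

$$O\bigl(BL+BL\,R(\lfloor n/B\rfloor/L,\ \zeta/24)\bigr),\qquad L=O(\log(2|\Gamma|B/\alpha)).$$

Under the conditions of Theorem 1, a valid oracle needs $\ell R(n/\ell,9\zeta)$ queries to reach the same decisions. Part (ii) matches this up to logarithmic factors in the evidence and a constant factor in the margins.

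## 4 Applying the Result to Gates and Releases

In this section all changes share one tolerance $\varepsilon\in(0,1)$. Appendix C has the proofs.

### 4.1 Large Logs: A Square-Root Law

Let $O$ be the set of episodes that the current rule cannot produce. Define

$$A=\max_{\nu}\sum_{\omega\in O}\Bigl(\sum_\kappa\nu_\kappa P_\kappa(\omega)^2\Bigr)^{1/2},\qquad V=\max_\kappa\sum_{\omega\notin O}\frac{P_\kappa(\omega)^2}{P_0(\omega)},$$

where $\nu$ ranges over distributions on $\Gamma$. If all rules are deterministic, then $V\le1$.

**Proposition 6.** *If $n>V/\varepsilon^2$, then*

$$\frac{A^2}{\varepsilon^2}-\frac1\varepsilon\sum_{\omega\in O}\max_\kappa P_\kappa(\omega)\ \le\ R(n,\varepsilon)\ \le\ \frac{A^2}{\varepsilon^2-V/n}.$$

For one gate, $A$ is the probability that it deviates from a pass-all log. This recovers the quadratic dependence on unresolved mass found by Zhao et al. (2026). For several gates, an episode contributes in proportion to the square root of the $\nu$-mass of the gates that follow it.

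### 4.2 Model Releases: Old Logs Used Through Likelihoods

**Proposition 7.** *For one change $\kappa$, put $\rho=P_\kappa/P_0$, with $\rho=\infty$ where only $P_0$ vanishes. Let $x\ge0$ be the least number with $\mathbb E_\kappa[(1+\varepsilon\max\{x,n/\rho\})^{-1}]\le\varepsilon$. Then $R(n,\varepsilon)=\mathbb E_\kappa(x-n/\rho)_+$.*

Reruns are needed only where the log covers the new model thinly. Low agreement under shared seeds does not imply thin coverage. For example, change each of $T\ge4$ fair binary tokens to have probability $1/2+T^{-1/2}$. With one shared seed per token, agreement has probability at most $e^{-\sqrt T}$. Yet $V=(1+4/T)^T\le e^4$, so $R=0$ once $n>e^4/\varepsilon^2$.

### 4.3 Retry Gates: The Cost of Assessing Every Threshold

At each of at most $T$ steps the environment emits a monitor score. The gate with threshold $\theta\in[0,1]$ blocks scores above $\theta$ and lets the agent retry. The $r$-th block ends the episode. The current rule passes everything. Put $D=\sum_{j=0}^r\binom Tj$.

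**Proposition 8.**

*(i) Every family of gates, threshold or not, has $R(n,\varepsilon)\le D/\varepsilon^2$. Some environment and $D$ thresholds have $R(n,\varepsilon)\ge(D-1)(1-\varepsilon)/\varepsilon^2$ for all $n$.*

*(ii) Suppose that, given any history, consecutive thresholds $\theta<\theta'$ of the family satisfy*

$$\Pr(\theta<\text{score}\le\theta')\le\lambda(\theta'-\theta)\Pr(\text{score}>\theta).$$

*Then $R(n,\varepsilon)\le(1+\lambda r)/\varepsilon^2$. Adding independent exponential noise of mean $1/\lambda$ to each score ensures this condition for every agent.*

**For the deployer.** At most $T$ snapshots per logged episode identify every threshold (Zhao et al., 2026). Assessing all thresholds can nevertheless cost as much as assessing arbitrary gates, up to the logarithm of the family size. Deploying the gate with noisy scores prevents this.

### 4.4 Saved States: How Much They Save and Where to Take Them

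**Proposition 9.**

*(i) If $k\ge k^*$, the coverage and widths of Theorem 2(ii) can be obtained without snapshots, from $k+k/\varepsilon$ expected runs started at the root.*

*(ii) For $\varepsilon\le1/216$, some environment and family of $O(\varepsilon^{-2})$ threshold retry gates have $R(n,\varepsilon)=O(\varepsilon^{-2})$ for all $n$, with the following property. Let a procedure start reruns only at the root or at logged states. If it is valid at level $\alpha\le1/8$ and $12\varepsilon$-accurate at fair Bernoulli losses, it needs at least $\log(1/\alpha)/(108\varepsilon^3)$ expected reruns.*

**For the deployer.** Take snapshots inside reruns as well as in the log. If reruns are interleaved with logging, a state need be saved only when its Poisson draw is positive, so there are no more snapshots than reruns. If the log comes first and the rules are deterministic, $\Delta$ vanishes along a logged episode except where some change first deviates. First-deviation snapshots then suffice for the log.

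## 5 Related Work

**Evaluation from Logs.** Zhao et al. (2026) supply our setting. Their bounds for one change also cover restoration error and small harm probabilities, which ours do not. Ma et al. (2022) characterize off-policy evaluation in bandits under a fixed design by splitting actions into a reweighted part and a poorly covered part. The constraint in (2) is a smooth form of that split, and a similarly regularized ratio appears in Amortila et al. (2024). Theorem 1 combines it with the change of measure of Kaufmann et al. (2016). Wang (2026) studies instance-optimal certification from history-dependent logs of a given logger.

**Evaluating Many Policies.** Trajectory trees (Kearns et al., 1999; Jia et al., 2023) achieve the first bound in (3), up to a logarithm, and that bound can exceed $R$ by an unbounded factor. Li et al. (2026) give worst-case rates for policy learning without resets. Dann et al. (2023), Chen et al. (2025), and Russo and Pacchiano (2025) treat tabular Markov models. The bound of Chen et al. has a factor $T^4$ and follows a pilot that runs every policy. Markov structure permits sharing across histories, so their results and ours do not imply each other. Liu et al. (2025) minimize a sum of variances with a root-sum-of-squares behavior policy, and Eldowa et al. (2024) bound regret by a chi-squared capacity of the policy set. The quantity $A$ is a restricted and exponentiated form of Sibson's (1969) information radius of order two.

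**Branching and Inference.** Splitting goes back to Kahn and Harris (1951), and Dean and Dupuis (2009) design it from subsolutions for a known model. Dickmann and Schweizer (2016) branch where two stopping rules disagree, and Xiao (2026) allocates rollouts among checkpoints for one agent. Correcting a sample from one sequential law toward another by branching from a prefix is the idea behind block verification (Sun et al., 2025). Our estimator uses the balance heuristic of Veach and Guibas (1995). The intervals use logarithmic smoothing (Catoni, 2012; Sakhi et al., 2024), applied to the loss and its complement as in Waudby-Smith et al. (2024). Step 4 is a multiplicative-weights update (Freund and Schapire, 1997). Proposition 8(ii) follows the ideas of dispersion (Balcan et al., 2018) and the sparse vector technique (Dwork and Roth, 2014).

**What Is New.** We know of no earlier matching bounds, environment by environment, on the reruns that a family of history-dependent changes needs in addition to a log. The new tools are the design (4), which competes with every oracle allocation without using the dynamics, and Lemmas B.1 and B.2, which charge the dependence among runs to the reruns that create it.

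## 6 Conclusion and Future Directions

The program (2) determines the evidence that a family of agent changes needs. A deployer who can restore states does as well as one who knows the dynamics, up to constants and a necessary logarithm of the family size. Two questions remain open: the corresponding law for very rare harm, and the best mix of live runs and imperfectly restored ones.

## Limitations

The bounds match only up to a constant factor in the tolerance, and $R$ can change sharply across such a factor. We have not optimized the constants or run experiments. Cost is the expected number of reruns, regardless of their length. The lower bound assumes unrestricted loss laws and is stated at means in $[1/4,3/4]$. Rare harm, losses known in advance, or Markov structure can permit fewer reruns. The upper bound needs independent logged episodes, exact restoration, and a family chosen independently of the log. It does not cover an agent that can tell a rerun from deployment.

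## References

- P. Amortila, D. Foster, A. Krishnamurthy. 2024. Scalable online exploration via coverability. *ICML*.
- M.-F. Balcan, T. Dick, E. Vitercik. 2018. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*.
- O. Catoni. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Y. Chen, A. Pacchiano, I. Paschalidis. 2025. Multiple-policy evaluation via density estimation. *ICML*. arXiv:2404.00195.
- C. Dann, M. Ghavamzadeh, T. Marinov. 2023. Multiple-policy high-confidence policy evaluation. *AISTATS*.
- T. Dean, P. Dupuis. 2009. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.*
- F. Dickmann, N. Schweizer. 2016. Faster comparison of stopping times by nested conditional Monte Carlo. *J. Comput. Finance*.
- C. Dwork, A. Roth. 2014. *The Algorithmic Foundations of Differential Privacy*.
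- K. Eldowa, N. Cesa-Bianchi, A. Metelli, M. Restelli. 2024. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
- Y. Freund, R. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. 2023. When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- H. Kahn, T. Harris. 1951. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series* 12.
- E. Kaufmann, O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- M. Kearns, Y. Mansour, A. Ng. 1999. Approximate planning in large POMDPs via reusable trajectories. *NIPS*.
- G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. 2026. When is online policy learning sample-efficient? arXiv:2612.24588.
- S. Liu, C. Chen, S. Zhang. 2025. Efficient multi-policy evaluation for reinforcement learning. *AAAI*. arXiv:2408.08706.
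- C. Ma, B. Zhu, J. Jiao, M. Wainwright. 2022. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*. arXiv:2101.07781.
- A. Russo, A. Pacchiano. 2025. Adaptive exploration for multi-reward multi-policy evaluation. *ICML*.
- O. Sakhi, I. Aouali, P. Alquier, N. Chopin. 2024. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- R. Sibson. 1969. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
- Z. Sun et al. 2025. Block verification accelerates speculative decoding. *ICLR*.
- E. Veach, L. Guibas. 1995. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.
- R. Wang. 2026. The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.
- I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. 2024. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*
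- C. Xiao. 2026. Rollout reuse and allocation in two-stage LLM agent evaluation. arXiv:2612.33988.
- Y. Zhao, Z. Xu, A. H. Zhang, S. A. Yang, X. Hu. 2026. agent-risk: Risk assessment for changes to AI agents. arXiv:2610.16280.

## Guide to the Appendix

Appendix A proves the two lower bounds of Section 3. Appendix B analyzes branching replay, and Appendix C proves the results of Section 4.

## A Proofs: Lower Bounds

### A.1 Proof of Theorem 1

We use Lemma 1 of Kaufmann et al. (2016). Consider two bandit models whose corresponding arms have mutually absolutely continuous laws $Q_\omega$ and $Q'_\omega$. Let an adaptive experiment stop almost surely, after $N_\omega$ draws of arm $\omega$. Then every event $E$ determined by the experiment satisfies

$$\sum_\omega\mathbb E[N_\omega]\,\mathrm{KL}(Q_\omega,Q'_\omega)\ge\mathrm{kl}\bigl(\mathbb P(E),\mathbb P'(E)\bigr),$$

where $\mathrm{kl}$ is binary relative entropy. Here the arms are leaves, and the log amounts to $n$ draws with arms chosen from $P_0$.

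Fix $\kappa$. Write $P=P_\kappa$, $t=9\varepsilon_\kappa$, $M=(nP_0+\mu)/\ell$, and $U=\sum_\omega P^2/(M+P/t)$. Suppose, for a contradiction, that $U>t^2$. Define

$$\delta=\frac{t^2}{8U}\cdot\frac{P/t}{M+P/t}\in[0,1/8].$$

Then

$$\sum_\omega P\delta=\frac t8>\varepsilon_\kappa,\qquad \sum_\omega M\delta^2\le\frac{t^4}{64U^2}\cdot\frac U{t^2}<\frac1{64}.$$

Let $E$ be an accuracy event for $\kappa$ that has probability at least $1/2$. If it concerns the upper end, change the Bernoulli means to $f'=f+\delta$; otherwise take $f'=f-\delta$. On $E$ the interval misses the new risk, so validity gives $\mathbb P'(E)\le\alpha$.

Since $f'\in[1/8,7/8]$, we have $\mathrm{kl}(f,f')\le\delta^2/(f'(1-f'))\le64\delta^2/7$. The lemma gives

$$\frac\ell7\ge\mathrm{kl}\bigl(\tfrac12,\alpha\bigr)\ge\frac12\log\frac1{4\alpha}\ge\frac\ell6,$$

where the last step uses $\alpha\le1/8$. This is a contradiction. ∎

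### A.2 Proof of Proposition 4

The root draws a task $x\in\{0,1\}^K$ with independent Bernoulli$(\varepsilon)$ coordinates. One decision follows, with actions $0,1,\dots,K$. Change $\kappa$ plays $\kappa$ if $x_\kappa=1$ and plays $0$ otherwise.

(i) Every $q_\kappa$ is within $\varepsilon$ of the risk of always playing $0$. By Hoeffding's inequality, the stated number of queries estimates that risk within $\varepsilon$ with probability at least $1-\alpha$.

(ii) Suppose $z=K\varepsilon^M\ge\max\{16,4M\}$, and let $E$ be the event in the statement. Draw in advance the tasks for the first $M$ starts at the root. Let $C$ be the set of $\kappa$ with $x_\kappa=1$ in all $M$ tasks. Then $|C|$ is binomial with mean $z$, and Chebyshev's inequality gives $\mathbb P(|C|<z/2)\le4/z\le1/4$. Hence $\mathbb P(E,\ |C|\ge z/2)\ge1/2$.

Let $\mathbb P_\kappa$ be the world in which tasks are conditioned on $x_\kappa=1$, action $\kappa$ has loss one, and all other losses are zero. There $q_\kappa=1$, so $\mathbb P_\kappa(E)\le\alpha$. The $M$ tasks have likelihood ratio $\varepsilon^{-M}\mathbf 1\{\kappa\in C\}$, and the two worlds give the same losses unless action $\kappa$ is played. Therefore

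$$\mathbb P_\kappa(E)\ge\varepsilon^{-M}\,\mathbb P(E,\ \kappa\in C,\ \text{action }\kappa\text{ is never played}).$$

On $E$, at most $M\le z/4$ actions are played. Summing over $\kappa$ gives $K\alpha\ge\varepsilon^{-M}\cdot\frac z4\cdot\frac12=K/8$, a contradiction. ∎

## B Proofs: Branching Replay

### B.1 Moments of One Tree

We have $H(x)=x-1+1/(1+x)$. On $[0,\infty)$ this function is increasing and convex, with $H(x)\le x$. For $a,b\ge0$ put

$$G(a,b)=H(a+b)-H(a)-H(b)=\frac{ab\,(2+a+b)}{(1+a)(1+b)(1+a+b)}\le\frac{2ab}{(1+a)(1+b)}.\tag{5}$$

The function $G$ is symmetric, and

$$\partial_aG=(1+a)^{-2}-(1+a+b)^{-2}\ge0,\qquad \partial_a^2G=2(1+a+b)^{-3}-2(1+a)^{-3}\le0.$$

So $G$ is nondecreasing and concave in each argument separately.

Call a function $\Phi\ge0$ on nodes *admissible* if three conditions hold: observations leave it unchanged, $\Delta\ge0$, and $\Phi(v)>0$ exactly when $w_\kappa(v)>0$ for some $\kappa\in\Gamma$. Steps 3 and 4 make sense for every admissible $\Phi$. Note that $\Delta(h)>0$ implies $\Phi(h)>0$. Sums over $h$ below range over decision nodes with $\Delta(h)>0$.

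**Lemma B.1 (Branching moments).** *For admissible $\Phi$, one tree satisfies the following.*

*(a) $\mathbb ES_\kappa=1$ and $\mathbb EZ_\kappa=q_\kappa$. The expected number of reruns started in step 3 is*

$$\sum_\omega e(\omega)\Phi(\omega)=\Phi(\varnothing)+\sum_he(h)\Delta(h).$$

*(b) For every $\kappa$ and $\eta>0$,*

$$\mathbb EH(\eta S_\kappa)\le\sum_\omega e(\omega)\frac{\eta^2w_\kappa(\omega)^2}{m(\omega)+\eta w_\kappa(\omega)}+\sum_he(h)\Delta(h)\,G\Bigl(\frac{\eta w_\kappa(h)}{\Phi(h)},\frac{\eta w_\kappa(h)}{m(h)}\Bigr)+2H(\eta).$$

*Proof.* (a) The logged run arrives at $v$ with probability $e(v)w_0(v)$. We claim that $e(v)\Phi(v)$ reruns arrive at $v$ in expectation. This holds at the root, counting the reruns started there, and observations preserve it.

At a decision node $h$, the expected number of new reruns is $e(h)m(h)\cdot\Delta(h)/m(h)$. So $e(h)(\Phi(h)+\Delta(h))=e(h)\sum_a\Phi(ha)$ reruns leave $h$, and $e(h)\Phi(ha)$ of them take action $a$. This proves the claim.

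Thus $e(\omega)m(\omega)$ runs end at $\omega$ in expectation, which gives both means. Counting reruns by where they end and by where they start gives the last identity.

(b) *Decomposition.* Give a run that ends at $\omega$ the mass $\eta w_\kappa(\omega)/m(\omega)$, so that the total mass is $\eta S_\kappa$. The *family mass* of a run leaving $h$ is its own mass plus that of all reruns descending from it at later nodes.

Suppose a run arrives at $h$ and starts $J$ reruns. Let $X_0$ be its family mass on leaving $h$, and let $X_1,\dots,X_J$ be those of the new reruns. Define the *excess* of this arrival as

$$H\Bigl(\sum_{j=0}^JX_j\Bigr)-\sum_{j=0}^JH(X_j)=\sum_{j=1}^JG(X_j,\ X_0+\dots+X_{j-1}).$$

Treat the root as one more arrival, at which the logged run starts the initial reruns. By telescoping, $H(\eta S_\kappa)$ equals the sum of $H(\text{mass})$ over all runs plus the sum of all excesses. By (a), the first sum has expectation $\sum_\omega e\,m\,H(\eta w_\kappa/m)$. This is the first term of the bound.

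*One arrival.* Fix $h$ with $e(h)\Delta(h)>0$ and omit it from the notation. Let $A_0$ and $A_1$ be the mean family masses of a logged run and of a rerun leaving $h$, with $A_0=0$ if $w_0=0$. By (a), the expected mass that ends below $h$ is $\eta P_\kappa(h)$. Hence

$$w_0A_0+(\Phi+\Delta)A_1=\eta w_\kappa.\tag{6}$$

Consider an arrival of type $i$, with $i=0$ for the logged run and $i=1$ for a rerun. Given $J$, the variables $X_j$ are independent. By separate concavity and monotonicity of $G$, the conditional expected excess is at most $J\,G(A_1,A_i+(J-1)A_1)$.

Here $J$ is Poisson with mean $b=\Delta/m$, so $\mathbb E[Jg(J-1)]=b\,\mathbb Eg(J)$ for every $g\ge0$. With concavity again, the expected excess is at most

$$b\,G(A_1,\ A_i+bA_1).\tag{7}$$

*All arrivals at $h$.* The two types arrive $ew_0$ and $e\Phi$ times in expectation. Averaging (7) by concavity in the second argument, their total expected excess is at most

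$$e\Delta\,G\Bigl(A_1,\ \frac{w_0A_0+\Phi A_1+\Delta A_1}{m}\Bigr)\le e\Delta\,G\Bigl(\frac{\eta w_\kappa}\Phi,\frac{\eta w_\kappa}m\Bigr).$$

The last step uses (6) in both arguments.

*The root.* The derivation of (7) applies with $b=\Phi(\varnothing)$ and $A_0+bA_1=\eta$. By (5), the expected excess is at most $b\,G(\eta/b,\eta)\le2H(\eta)$. ∎

### B.2 Properties of the Design

Fix a positive distribution $\nu$, positive numbers $\eta_\kappa$, and $\beta>0$. Define $s$ and $\Phi$ by (4). Then $\Phi m=s^2$ and $\Phi\le s\le m$.

**Lemma B.2 (Each rerun adds bounded excess).** *The function $\Phi$ is admissible. At every node with $s>0$,*

$$\sum_\kappa\nu_\kappa\,G\Bigl(\frac{\eta_\kappa w_\kappa}\Phi,\frac{\eta_\kappa w_\kappa}m\Bigr)\le2\beta.$$

*Proof.* As a function of $(w_\kappa)_{\kappa\in\Gamma}$, the quantity $s$ is the gauge of the convex set $\{w\ge0:\sum_\kappa\nu_\kappa H(\eta_\kappa w_\kappa)\le\beta\}$. It is therefore subadditive, and (1) gives $\sum_as(ha)\ge s(h)$. Solving (4),

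$$\Phi=\sqrt{s^2+w_0^2/4}-w_0/2.\tag{8}$$

The Euclidean triangle inequality and $\sum_aw_0(ha)=w_0(h)$ now give $\sum_a\Phi(ha)\ge\Phi(h)$. The other two conditions for admissibility follow directly from (4).

For the inequality, fix $\kappa$ and put $x=\eta_\kappa w_\kappa/s$, $a=\eta_\kappa w_\kappa/\Phi$, and $b=\eta_\kappa w_\kappa/m$. Then $ab=x^2$ and $a\ge x$, so (5) gives $G(a,b)\le2H(x)$. Average over $\nu$ and use (4). ∎

At a leaf $\omega$, define

$$F_\omega(y)=\sum_\kappa\nu_\kappa\frac{\eta_\kappa^2w_\kappa(\omega)^2}{y+\eta_\kappa w_\kappa(\omega)},\qquad y\ge0.$$

The next lemma compares the design with any other allocation $u$, one leaf at a time. This is why the dynamics need not be known.

**Lemma B.3 (Pointwise comparison).** *At every leaf and for every $u\ge0$,*

$$\beta\Phi\ \le\ F_\omega(m)\ \le\ F_\omega(w_0+u)+\beta u.$$

*Proof.* Write $F=F_\omega$. If $s=0$, then $\Phi=0$ and $F\equiv0$. Otherwise $F$ is nonincreasing, $yF(y)$ is nondecreasing, and $F(s)=\beta s$ by (4). Since $m\ge s$, we get $mF(m)\ge\beta s^2=\beta\Phi m$. This is the first inequality.

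The second is immediate if $w_0+u\le m$. Otherwise, note that for $y\ge s$,

$$-F'(y)\le F(y)/y\le F(s)/s=\beta.$$

Integrate from $m$ to $w_0+u$, an interval of length at most $u$. ∎

### B.3 Proof of Theorem 2

The weights used for tree $i$ depend only on earlier trees, and its logged episode is independent of those trees. So the lemmas apply to each tree conditionally on the past.

*Coverage.* By Lemma B.1(a), $\mathbb E\prod_i(1+\eta_\kappa Z_{\kappa i})=(1+\eta_\kappa q_\kappa)^N\le e^{N\eta_\kappa q_\kappa}$. Since $N\eta_\kappa=L/\varepsilon_\kappa$, Markov's inequality gives $\Pr(a_\kappa>q_\kappa)\le e^{-L}$. The variables $S_{\kappa i}-Z_{\kappa i}$ are nonnegative with conditional mean $1-q_\kappa$, so likewise $\Pr(b_\kappa<q_\kappa)\le e^{-L}$. A union bound gives the coverage in (i).

*Cost when $k\ge k^*$.* Let $\mu$ attain $R(n/L,\varepsilon)$, and put $u(\omega)=L\mu(\omega)/(Ne(\omega))$ where $e(\omega)>0$. Because $N\ge n$ and $\mu$ is feasible, every $\nu$ satisfies

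$$\sum_\omega e\,F_\omega(w_0+u)\le\sum_\kappa\nu_\kappa\,\eta_\kappa^2\,\frac NL\sum_\omega\frac{P_\kappa^2}{(n/L)P_0+\mu+P_\kappa/\varepsilon_\kappa}\le\frac LN.$$

Also $\sum_\omega e\,u\le k^*/N$. Lemma B.3 therefore gives, for any value of $\beta$ in (4) with $\beta k^*\le L$,

$$\beta\sum_\omega e\,\Phi\ \le\ \sum_\omega e\,F_\omega(m)\ \le\ \frac{2L}N.\tag{9}$$

If $k\ge k^*$, this applies to $\beta=L/k$. Each tree then has at most $2k/N$ reruns in expectation. With step 1, the total is at most $3k$.

*Cost when $k<k^*$.* Keep $N$, $\eta$, and $\nu$, and let $s^*,\Phi^*$ solve (4) with $\beta^*=L/k^*$. By (9), $\sum_\omega e\,\Phi^*\le2k^*/N$. Put $t=\sqrt{k/k^*}<1$. Since $H(x/t)\le H(x)/t^2$ and $\beta=\beta^*/t^2$, we have $s\le ts^*$. The expression (8) is increasing and convex in $s$ and vanishes at zero, so $\Phi\le t\Phi^*$. The expected total is at most $k+2tk^*=k+2\sqrt{kk^*}$. This completes (i).

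*Width.* Let $k\ge k^*$. By the Cauchy–Schwarz inequality and feasibility of $\mu$,

$$1=\Bigl(\sum_\omega P_\kappa\Bigr)^2\le\varepsilon_\kappa^2\sum_\omega\Bigl(\frac nLP_0+\mu+\frac{P_\kappa}{\varepsilon_\kappa}\Bigr)\le\frac{N\varepsilon_\kappa^2}L+\varepsilon_\kappa.$$

Consequently

$$H(\eta_\kappa)=\frac{L/N}{N\varepsilon_\kappa^2/L+\varepsilon_\kappa}\le\frac LN.\tag{10}$$

Average Lemma B.1(b) over $\nu$, with $\eta=\eta_\kappa$.

- The first term is at most $2L/N$, by (9).
- The second is at most $2\beta\sum_he\Delta\le2\beta\sum_\omega e\,\Phi\le4L/N$, by Lemma B.2, Lemma B.1(a), and (9).
- The third is at most $2L/N$, by (10).

Thus each tree satisfies

$$\sum_\kappa\nu_\kappa\,\mathbb E\bigl[H(\eta_\kappa S_\kappa)\mid\text{past}\bigr]\le\frac{8L}N.$$

Since $1/(1+x)=1-x+H(x)$ and $\mathbb E[S_\kappa\mid\text{past}]=1$, the multiplier in step 4 has conditional mean $1+\mathbb E[H(\eta_\kappa S_\kappa)\mid\text{past}]$. So each tree multiplies $\sum_\kappa W_\kappa$ by at most $1+8L/N$ in conditional expectation, and the final sum has mean at most $|\Gamma|e^{8L}$. By Markov's inequality, with probability at least $1-|\Gamma|e^{-L}$ every final $W_\kappa$ is at most $e^{9L}$.

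Work on this event. Each multiplier is at least $(1+\eta_\kappa)/(1+\eta_\kappa S_{\kappa i})$. Also $\log(1+\eta)\ge\eta/(1+\eta)=\eta-H(\eta)$. With (10),

$$\sum_i\log(1+\eta_\kappa S_{\kappa i})\ge N\log(1+\eta_\kappa)-9L\ge\frac L{\varepsilon_\kappa}-10L.$$

Finally, $(1+\eta Z)(1+\eta(S-Z))\ge1+\eta S$ for $0\le Z\le S$. Hence

$$b_\kappa-a_\kappa\le1+2\varepsilon_\kappa-\frac{\varepsilon_\kappa}L\Bigl(\frac L{\varepsilon_\kappa}-10L\Bigr)=12\varepsilon_\kappa.$$

A union bound with the coverage event proves (ii). ∎

### B.4 Proof of Corollary 5

(i) Run branching replay on the same log with budgets $k_j=\lceil2^jL\rceil$ for $j=0,\dots,J$, starting afresh each time. Stop at the first stage whose widths are all at most $12\varepsilon_\kappa$, or after stage $J$.

Let $j^*$ be the least $j\ge0$ with $2^j\ge R(n/L,\varepsilon)$. By (3), $j^*\le J$. Each stage is defined without reference to the others, so Theorem 2 and a union bound apply. With probability at least $1-\alpha$, every stage covers all risks and stage $j^*$ meets the width condition. The expected cost of the stages up to $j^*$ is at most

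$$\sum_{j\le j^*}\bigl(k_j+2\sqrt{k_jk_{j^*}}\bigr)=O(k_{j^*})=O\bigl(L+LR(n/L,\varepsilon)\bigr).$$

(ii) Split the log into $B$ parts of size $\lfloor n/B\rfloor$. In phase $p=1,\dots,B$, apply (i) to the undecided changes, using part $p$, level $\alpha/B$, and tolerance $\varepsilon_p=2^{-p}/12$. Use in all phases the value of $L$ that (i) requires for $\Gamma$ and $\varepsilon_B$. Decide a change once its interval excludes $q^\star$.

The family entering a phase is independent of that phase's part of the log. So all phases succeed with probability at least $1-\alpha$, and then every change is decided correctly by phase $B$. If the earlier phases succeed, a change entering phase $p$ has $\zeta_\kappa\le2^{1-p}=24\varepsilon_p$. By monotonicity, the requirement of that phase is at most $R(\lfloor n/B\rfloor/L,\zeta/24)$. Sum over the phases. ∎

## C Proofs: Applications

### C.1 Proof of Proposition 6

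Let $\nu$ attain $A$, and put $g(\omega)=(\sum_\kappa\nu_\kappa P_\kappa(\omega)^2)^{1/2}$.

*Lower bound.* Averaging the constraints of (2) over $\nu$ gives $\sum_Og^2/(\mu+\max_\kappa P_\kappa/\varepsilon)\le\varepsilon^2$. By the Cauchy–Schwarz inequality, $A^2\le\varepsilon^2\sum_O(\mu+\max_\kappa P_\kappa/\varepsilon)$, which is the claim.

*Upper bound.* Move $\nu$ toward the point mass at $\kappa$. By optimality, the derivative of the objective is nonpositive. This forces $g>0$ wherever $P_\kappa>0$ on $O$, since otherwise the derivative is $+\infty$. It also gives $\sum_O(P_\kappa^2-g^2)/(2g)\le0$, that is, $\sum_OP_\kappa^2/g\le A$.

Take $\mu=Ag/(\varepsilon^2-V/n)$ on $O$ and zero elsewhere. Then $O$ contributes at most $\varepsilon^2-V/n$ to each constraint, and its complement contributes at most $V/n$. The total mass is $A^2/(\varepsilon^2-V/n)$. ∎

### C.2 Proof of Proposition 7

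Take $\mu=(xP_\kappa-nP_0)_+$, whose total mass is $\mathbb E_\kappa(x-n/\rho)_+$. For this $\mu$, the constraint in (2) is the inequality that defines $x$. If $x=0$, then $\mu=0$ is optimal. Otherwise the constraint is tight by continuity. Its derivative in $\mu(\omega)$ has magnitude $(x+1/\varepsilon)^{-2}$ where $\mu(\omega)>0$, and no larger magnitude elsewhere. These are the Karush–Kuhn–Tucker conditions, which suffice because the program is convex. ∎

### C.3 Proof of Proposition 8

(i) There are $D$ possible patterns of passes and blocks. The leaves with a given pattern have total $e$-mass at most one. So $\sum_\omega\max_\kappa P_\kappa\le D$, and (3) gives the upper bound.

For the lower bound, view the patterns as the leaves of a binary tree. Order them lexicographically, with block before pass, and assign them increasing thresholds in $(0,1)$. At each node, emit a score strictly between the largest threshold under the block child and the smallest threshold under the pass child. Each gate then follows its own pattern with probability one. The log shows only the all-pass pattern. At each of the other $D-1$ leaves, (2) requires $\mu+1/\varepsilon\ge1/\varepsilon^2$.

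(ii) Consecutive gates $\theta<\theta'$ act identically until some score falls in $(\theta,\theta']$. Summing the hypothesis over the steps of gate $\theta$,

$$\sum_\omega(P_{\theta'}-P_\theta)_+\le\lambda(\theta'-\theta)\,\mathbb E_\theta[\text{number of blocks}]\le\lambda r(\theta'-\theta).$$

For thresholds $\theta_1<\theta_2<\cdots$, we have $\max_jP_{\theta_j}\le P_{\theta_1}+\sum_j(P_{\theta_{j+1}}-P_{\theta_j})_+$. Hence $\sum_\omega\max_jP_{\theta_j}\le1+\lambda r$, and (3) applies.

With exponential noise, condition on the raw score and on the noisy score exceeding $\theta$. By memorylessness, the noisy score is at most $\theta'$ with probability at most $1-e^{-\lambda(\theta'-\theta)}\le\lambda(\theta'-\theta)$. Recording only which thresholds the noisy score exceeds keeps the tree finite. ∎

### C.4 Proof of Proposition 9

(i) Replace $\Phi$ by $\tilde\Phi=\beta^{-1}\sum_\kappa\nu_\kappa\eta_\kappa w_\kappa$. By (1), this function is admissible with $\Delta\equiv0$, so every rerun starts at the root. Over all trees, $N\tilde\Phi(\varnothing)=k/\varepsilon$ such runs are expected.

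Since $H(x)\le x$, we have $\tilde\Phi\ge s\ge\Phi$, and so $F_\omega(w_0+\tilde\Phi)\le F_\omega(w_0+\Phi)$. Lemma B.1(b), (9), and (10) give $\sum_\kappa\nu_\kappa\mathbb E[H(\eta_\kappa S_\kappa)\mid\text{past}]\le4L/N$. The coverage and width arguments of Appendix B.3 then apply unchanged.

(ii) Let $p=216\varepsilon$, let $K=2^d\in[\varepsilon^{-2},2\varepsilon^{-2}]$, and let $T=r=d+1$. Take $K$ thresholds in $(0,1)$. The first score is $1$, so every gate blocks it and the current rule passes it.

After this block, with probability $1-p$ all later scores are $0$, and the gates share one episode. With probability $p$, the remaining $d$ scores separate the $K$ thresholds as in Appendix C.3, and gate $\kappa$ reaches its own episode $\omega_\kappa$.

Put $\mu=2/\varepsilon^2$ on the shared episode and $\mu=2p^2/\varepsilon^2$ on each $\omega_\kappa$. This is feasible, so $R\le2(1+Kp^2)/\varepsilon^2=O(\varepsilon^{-2})$.

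Now let $\mu(\omega_\kappa)$ be the expected number of reruns of the restricted procedure that end at $\omega_\kappa$. We may assume its expected total is finite. Apply Theorem 1 with tolerance $12\varepsilon$, noting that $9\cdot12\varepsilon=p/2$ and $P_0(\omega_\kappa)=0$. This gives

$$\frac{p^2}{\mu(\omega_\kappa)/\ell+2}\le\frac{p^2}4,\qquad\text{so}\qquad\mu(\omega_\kappa)\ge2\ell.$$

No logged state follows a block. Each rerun therefore ends at some $\omega_\kappa$ with conditional probability at most $p$. The expected number of reruns is at least $2\ell K/p\ge\ell/(108\varepsilon^3)$. ∎
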